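\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\def\real{\mathbb R}
\def\bs{\boldsymbol}
\def\mr{\mathrm}
\def\tb{\textbf}
\def\ii{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Superconvergence of Bounded Joint Sparse Recovery for Off-Grid Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-grid compressed sensing commonly replaces each steering vector by a first-order Taylor expansion with a bounded offset, and treats the second-order remainder as noise. In this paper we ask how accurately the resulting convex model can actually represent an off-grid target. We show that the cone used in bounded joint sparse recovery and in continuous basis pursuit is accurate to order at least $18$ in the grid step. We then determine how this order grows when the bound $\delta$ on the offsets is relaxed. With $2n+1$ Fourier measurements and $N>2n$ grid points, the order is $\exp(\frac{\pi}{2}\kappa+O(\log\kappa))$, where $\kappa=(N-n)\delta$, until it reaches about $n$. The first-order model becomes exact for all targets at $\kappa=\frac2\pi\log n+O(\log\log n)$. Finally, we prove that the amplitudes and directions of arrival obtained by merging the recovered coefficients inherit this accuracy for separated positive targets, whereas the LASSO on the same grid is limited to second order.
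\end{abstract}

\begin{IEEEkeywords}
compressed sensing, off-grid targets, joint sparsity, continuous basis pursuit, Hermite interpolation, performance bound, direction-of-arrival estimation
\end{IEEEkeywords}

\section{Introduction}
Sparse recovery is a standard tool for direction-of-arrival (DOA) estimation and line spectral estimation. A basic model in both areas is
\begin{equation}\label{eq:model}
\bs y=\bs y_0+\bs w,\qquad \bs y_0=\sum_{k=1}^K f_k\bs a(\tau_k),\qquad \bs a(\theta)=[e^{\ii m\theta}]_{m=-n}^{n},
\end{equation}
in which $\tau_k\in\real/2\pi\mathbb Z$ are the target locations, $f_k>0$ are their powers, and $\bs w$ is noise. For example, the covariance of a uniform or nested linear array \cite{nested} has this form when the sources are uncorrelated.

To obtain a finite problem, one introduces the grid $\theta_j=2rj$, $0\le j<N$, with $r=\pi/N$. Targets that miss the grid then cause a dictionary mismatch \cite{Chi}. A popular remedy uses the matrices $\bs A=[\bs a(\theta_j)]_j$ and $\bs B=[\bs a'(\theta_j)]_j$, and fits $\bs y$ by
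\begin{equation}\label{eq:taylor}
\bs A\bs s+\bs B\bs p,\qquad \bs s\ge0,\quad -r\bs s\le\bs p\le r\bs s .
\end{equation}
With an $\ell_1$ penalty this is continuous basis pursuit (CBP) \cite{ETS}; see also \cite{YZX}. Tan, Yang and Nehorai \cite{TYN} combined \eqref{eq:taylor} with a joint sparsity penalty in their bounded joint sparse (BJS) method. They observed that one target may be split between neighboring grid points, and they merged the pieces by a weighted average. They also enlarged the regularization parameter in their experiments to account for the Taylor remainder.

That remainder has size $(nr)^2$, and the analyses known to us treat it as an error of the model. In \cite{YZX} it is absorbed into the noise. The same is done for the super-resolved Lasso \cite{PP}, which has a support recovery guarantee for small offsets. In \cite{DP}, the splitting of spikes by CBP is described precisely, for targets that lie on the grid. Better interpolation has been sought by changing the dictionary, as in the polar variant of \cite{ETS}. Gridless methods \cite{CFG,TBR} have no discretization error, but they use semidefinite programming.

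In this work we ask whether the second-order error is really there. The Taylor remainder measures the distance from $\bs a(\tau)$ to one tangent segment. The convex program, however, can use all the segments at once, and the splitting seen in \cite{TYN} shows that it does use more than one. The relevant quantity is therefore the distance from $\bs a(\tau)$ to the whole cone \eqref{eq:taylor}. We prove that this distance is at most $(nr)^{18}/4000$. We then replace the bound $r$ in \eqref{eq:taylor} by a parameter $\delta$ and give upper and lower bounds on the order of accuracy that have the same exponential rate. In particular, we find the sharp logarithmic widening of the cone that removes the model error completely. Lastly, we show that the merging formula of \cite{TYN}, applied to the whole cluster around a target, turns the model accuracy into estimation accuracy. To our knowledge, these are the first guarantees beyond second order for (BJS) or CBP.

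Several tools come from earlier work. Positivity of Hermite interpolation weights goes back to Fej\'er's normal point systems \cite{Fejer}. Hermite sampling series with a multiplier, derived by contour integration, appear in \cite{AP}; here we must design the multiplier so that the weights lie in a prescribed cone. Our logarithmic threshold is related in spirit to the logarithmic rate of polynomial approximation with weight $e^{-|x|}$ \cite{FGR}. The recovery proof adapts the certificate method of \cite{CFG,TBR}, with certificates that are flat to high order.

The rest of the paper proceeds as follows. Section \ref{sec:cone} studies the accuracy of the Taylor cone. Section \ref{sec:DOA} gives the performance bound for merged estimates. Section \ref{sec:num} evaluates the model error for a nested array, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

Bold letters denote vectors and matrices. On $\mathbb C^{2n+1}$ we use the real inner product $\langle\bs u,\bs v\rangle=\frac1{2n+1}\mr{Re}\sum_m\bar u_mv_m$ and its norm $\|\cdot\|$, so that $\|\bs a(\theta)\|=1$ and $\|\bs v\|\le\|\bs v\|_\infty$. We put $\|\bs w\|_*=\sup_\theta|\langle\bs w,\bs a(\theta)\rangle|$ and $F=\sum_kf_k$. We write $\bs\Phi=[\bs A,\bs B]$ and $\bs x=[\bs s^\mr T,\bs p^\mr T]^\mr T\in\real^{2N}$. The space of real trigonometric polynomials of degree at most $n$ is $\mathcal T_n$, and $\|\hat T\|_1$ is the sum of the moduli of the Fourier coefficients of $T$. The letters $c,C$ denote positive constants that may change from line to line. Throughout, $N>2n\ge2$.

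\section{Accuracy of the Bounded Taylor Model}\label{sec:cone}
\subsection{The Model Error}
For $\delta\ge0$ let
\begin{equation*}
\mathcal F_\delta=\{\bs x:\ \bs s\ge0,\ -\delta\bs s\le\bs p\le\delta\bs s\}.
\end{equation*}
The choice $\delta=r$ gives \eqref{eq:taylor}, and $\delta=0$ gives the ordinary nonnegative grid model.

\begin{definition}
\tb{(Model error)} The model error at aperture $\delta$ is
\begin{equation*}
\varepsilon(\delta)=\sup_\tau\ \min_{\bs x\in\mathcal F_\delta}\|\bs\Phi\bs x-\bs a(\tau)\|_\infty .
\end{equation*}
\end{definition}

The minimum is attained because the cone $\bs\Phi\mathcal F_\delta$ is generated by the finitely many vectors $\bs a(\theta_j)\pm\delta\bs a'(\theta_j)$. Clearly $\varepsilon(\delta)\le1$, and $\varepsilon$ is nonincreasing. We associate with $\bs x$ the functional
\begin{equation*}
L_{\bs x}(g)=\sum_j\big(s_jg(\theta_j)+p_jg'(\theta_j)\big),
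\end{equation*}
so that the $m$-th entry of $\bs\Phi\bs x$ is $L_{\bs x}(e^{\ii m\theta})$. We call $T\in\mathcal T_n$ \emph{$\delta$-admissible} if $\delta|T'(\theta_j)|\le T(\theta_j)$ for all $j$.

\begin{lemma}\label{lem:dual}
Every $\delta$-admissible $T$ satisfies $T(\tau)\ge-\varepsilon(\delta)\|\hat T\|_1$ for all $\tau$. Moreover, $\varepsilon(\delta)=0$ if and only if every $\delta$-admissible $T$ is nonnegative everywhere.
\end{lemma}
\noindent\tb{Proof:} For the minimizer $\bs x$ associated with $\tau$ we have $0\le L_{\bs x}(T)\le T(\tau)+\varepsilon(\delta)\|\hat T\|_1$. If some $\bs a(\tau)$ lies outside the closed cone $\bs\Phi\mathcal F_\delta$, a separating vector $\bs v$ gives an admissible $T=\langle\bs v,\bs a(\cdot)\rangle$ with $T(\tau)<0$. $\square$

Our first result concerns the cone exactly as it is used in \cite{ETS,TYN}.

\begin{theorem}\label{thm:18}
The cone \eqref{eq:taylor} satisfies
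\begin{equation*}
\varepsilon(r)\le\frac{(nr)^{18}}{4000}.
\end{equation*}
In contrast, if $0\le\delta<r/2$, then $\varepsilon(\delta)\ge\frac12(1-\cos r-\delta\sin r)=\frac14r(r-2\delta)+O(r^4)$.
\end{theorem}
\noindent\tb{Proof:} By translation we may assume $\tau=2rt$ with $|t|\le\frac12$. Take the nine nodes
\begin{equation*}
\mathcal S=\{0,\pm1,\pm2,\pm5,\pm8\},
\end{equation*}
with Lagrange polynomials $\ell_j$, and put $c_j=\ell_j'(j)=\sum_{l\in\mathcal S\setminus\{j\}}(j-l)^{-1}$. The Hermite interpolant of a function $g$ at these nodes takes at $t$ the value $\sum_j(s_jg(j)+\tilde p_jg'(j))$, where
\begin{equation*}
s_j=\ell_j(t)^2\big(1+2c_j(j-t)\big),\qquad \tilde p_j=\ell_j(t)^2(t-j).
\end{equation*}
We claim that $s_j\ge2|\tilde p_j|$. For $j=0$ this holds because $c_0=0$. For $j>0$ we have $0<j-t\le j+\frac12$, so it suffices that $c_j\ge2j/(2j+1)$. Indeed,
\begin{align*}
c_1&=\tfrac32-\tfrac23-\tfrac2{24}-\tfrac2{63}>0.71>\tfrac23,&
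c_2&=\tfrac34+\tfrac43-\tfrac4{21}-\tfrac4{60}>1.82>\tfrac45,\\
c_5&=\tfrac3{10}+\tfrac{10}{24}+\tfrac{10}{21}-\tfrac{10}{39}>0.93>\tfrac{10}{11},&
c_8&=\tfrac3{16}+\tfrac{16}{63}+\tfrac{16}{60}+\tfrac{16}{39}>1.11>\tfrac{16}{17}.
\end{align*}
The case $j<0$ follows by symmetry. Set $p_j=2r\tilde p_j$, and add up coefficients whose indices agree modulo $N$. This gives $\bs x\in\mathcal F_r$.

Now take $g(u)=e^{2\ii mru}$ with $|m|\le n$. The usual bound on the interpolation remainder, which holds for complex functions by the Hermite--Genocchi formula, gives
\begin{equation*}
\|\bs\Phi\bs x-\bs a(\tau)\|_\infty\le\frac{(2nr)^{18}}{18!}\prod_{j\in\mathcal S}(t-j)^2\le\frac{2^{18}\,(\frac38\cdot4\cdot25\cdot64)^2}{18!}(nr)^{18}\le\frac{(nr)^{18}}{4000}.
\end{equation*}

For the second claim let $b=\cos r+\delta\sin r\in(0,1)$ and $T(\theta)=b-\cos(\theta-r)$. The function $\cos u+\delta\sin u$ decreases on $[r,\pi]$, so $T$ is $\delta$-admissible. Since $T(r)=b-1$ and $\|\hat T\|_1\le2$, Lemma \ref{lem:dual} applies. $\square$

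The gain has a simple source. A nonnegative combination of grid atoms with an off-grid mean has positive variance, and hence a second-order error. A Taylor atom with offset $\beta$ acts on quadratics like a distribution with variance $-\beta^2$. Mixing such atoms allows the errors to cancel. Note also that the weights above do not depend on the dictionary. They give order $18$ for any dictionary with $18$ bounded derivatives, provided the nine nodes belong to the grid.

\subsection{Sharp Dependence on the Aperture}
We next describe the order of accuracy as the cone is widened. The proof is given in the Appendix.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $\kappa_0\ge\pi$ with the following property. Let $\kappa=(N-n)\delta\ge\kappa_0$ and $E=e^{\pi\kappa/2}$.
\begin{enumerate}
\item[(a)] We have $\varepsilon(\delta)\le(n/N)^{E/\kappa^4}$. If $n\le E/\kappa^4$, then $\varepsilon(\delta)=0$.
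\item[(b)] If $n\ge\kappa^4E$, then $\varepsilon(\delta)\ge(n/N)^{\kappa^4E}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exact}
Let $\delta^*=\inf\{\delta:\varepsilon(\delta)=0\}$. For all sufficiently large $n$ and all $N>2n$,
\begin{equation*}
\Big|\frac\pi2(N-n)\delta^*-\log n\Big|\le4\log\log n .
\end{equation*}
\end{corollary}
\noindent\tb{Proof:} Take $\frac\pi2\kappa=\log n\pm4\log\log n$. For large $n$ we have $\kappa_0\le\kappa\le\log n$. Hence $n\le E/\kappa^4$ for the plus sign, and $n\ge\kappa^4E$ for the minus sign. Apply Theorem \ref{thm:sharp} and the monotonicity of $\varepsilon$. $\square$

\noindent\tb{Remarks:}\\
\noindent\tb{1.} Suppose that offsets of $\rho$ grid steps are allowed, that is, $\delta=2r\rho$. Then $E=\exp(\pi^2\rho(1-n/N))$. The model error thus decays doubly exponentially in $\rho$, while the numbers of variables and constraints stay the same.\\
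\noindent\tb{2.} By Lemma \ref{lem:dual}, Corollary \ref{cor:exact} is also a sharp positivity test. The $2N$ linear inequalities $\delta|T'(\theta_j)|\le T(\theta_j)$ force every $T\in\mathcal T_n$ to be nonnegative when $\delta>\delta^*\sim\frac{2\log n}{\pi(N-n)}$, and they fail to do so when $\delta<\delta^*$.\\
\noindent\tb{3.} We do not claim that $18$ is the best exponent for $\delta=r$. However, the best exponent valid for all $n$ is finite. Indeed, $(N-n)r<\kappa_0$, so part (b) at $\kappa=\kappa_0$ gives $\varepsilon(r)\ge(n/N)^C$ for all $n\ge C$.

\section{DOA Estimation with Off-grid Targets}\label{sec:DOA}
\subsection{Recovery and Merging}
Let $\hat{\bs x}$ be any solution of
\begin{equation}\label{eq:prog}
\min_{\bs x\in\mathcal F_\delta}\ \frac12\|\bs\Phi\bs x-\bs y\|^2+\lambda P(\bs x),\qquad P(\bs x)=\sum_j\sqrt{s_j^2+\chi p_j^2},
\end{equation}
where $\lambda\ge0$ and $\chi\in\{0,1\}$. For $\delta=r$, this is (BJS) when $\chi=1$ and CBP when $\chi=0$. A solution exists even for $\lambda=0$, because $\sum_js_j$ is the central entry of $\bs\Phi\bs x$.

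The accurate representations of Section \ref{sec:cone} occupy more than two grid points. We therefore apply the merging formula of \cite{TYN} over a window whose width is comparable to the resolution $1/n$. Let $\mathcal W_k$ be any arc that contains all points within $1/n$ of $\tau_k$ and no point farther than $5/n$ from it. With angles unwrapped on that arc, define
\begin{equation*}
\hat f_k=\sum_{\theta_j\in\mathcal W_k}\hat s_j,\qquad \hat\tau_k=\frac1{\hat f_k}\sum_{\theta_j\in\mathcal W_k}(\hat s_j\theta_j+\hat p_j),
\end{equation*}
where $\hat\tau_k$ is arbitrary if $\hat f_k=0$. Remark 4 below explains how to find such windows from $\hat{\bs x}$. We measure the amplitude errors, location errors and spurious mass together by
\begin{equation*}
\mathcal E=\sum_{k=1}^K\Big(|\hat f_k-f_k|+n\hat f_k|\hat\tau_k-\tau_k|\Big)+\sum_{\theta_j\notin\bigcup_k\mathcal W_k}\hat s_j .
\end{equation*}

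\subsection{Performance Bound for the Merged Estimates}
The following bound needs no restricted isometry assumption. Its proof is in the Appendix.

\begin{theorem}\label{thm:rec}
For each even $q\ge2$ there is a constant $C_q$ with the following property. Suppose that $n\delta\le1$ and that the points $\tau_k+2\pi l$, $1\le k\le K$, $l\in\mathbb Z$, are at least $C_q/n$ apart. Put $\eta=\varepsilon(\delta)+(n\delta)^q$.
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$,
\begin{equation*}
\mathcal E\le C_q\sqrt n\,\big(\|\bs w\|+\sqrt{\lambda F}+\eta F\big).
\end{equation*}
\item[(b)] If $\lambda\ge C_q\big(\|\bs w\|_*+(\eta+\chi\delta^2)F\big)$, then
\begin{equation*}
\|\bs\Phi\hat{\bs x}-\bs y_0\|\le C_q\sqrt K\lambda,\qquad \mathcal E\le C_qK\lambda .
\end{equation*}
\end{enumerate}
\end{theorem}

\noindent\tb{Remarks:}\\
\noindent\tb{1.} For $\delta=r$ and $q=18$, Theorem \ref{thm:18} gives $\eta\le2(nr)^{18}$. With noiseless data and $\lambda\le(nr)^{36}F$, both (BJS) and CBP therefore satisfy $\mathcal E\le C\sqrt n\,(nr)^{18}F$, wherever the targets lie relative to the grid.\\
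\noindent\tb{2.} For white Gaussian noise of variance $\sigma^2$ and $\lambda\asymp\sigma\sqrt{\log n/n}$, part (b) gives the denoising, amplitude and spurious-mass rates proved for the gridless estimator in \cite{TBR}. CBP attains them once $N/n\ge C\max\{1,(F/\lambda)^{1/18}\}$, and (BJS) needs in addition $N\ge C(F/\lambda)^{1/2}$. Treating the Taylor remainder as noise would instead require $N/n\ge C(F/\lambda)^{1/2}$.\\
\noindent\tb{3.} Any order is available without adding variables. By Theorem \ref{thm:sharp}, the aperture $\delta=Cr\log q$ gives $\eta=O_q((nr)^q)$.\\
\noindent\tb{4.} Suppose that $f_k\ge f_{\min}$ for all $k$ and that the bound on $\mathcal E$ is below $f_{\min}/2$. Call a point heavy if $\hat{\bs s}$ has mass greater than $f_{\min}/2$ within distance $1/n$ of it. The theorem with the smallest windows shows that each target is heavy and that each heavy point is within $2/n$ of a target. Thus a maximal set of heavy points more than $4/n$ apart has exactly one point per target. The arcs of radius $3/n$ around these points are valid windows.

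Merging alone does not produce this accuracy. Without the derivative atoms, no choice of $\lambda$ improves on second order.

\begin{theorem}\label{thm:lasso}
There is an absolute constant $c>0$ with the following property. Let $\delta=0$, $K=1$, $f_1=1$, $\bs w=0$ and $nr\le c$. For every $\lambda\ge0$, at least one of the locations $\tau_1\in\{0,r\}$ gives $\mathcal E\ge c(nr)^2$.
\end{theorem}
\noindent\tb{Proof:} Let $\hat{\bs y}=\bs A\hat{\bs s}$ and $S=\sum_j\hat s_j$, so that $\mathcal E\ge|S-1|$. The normalized Dirichlet kernel satisfies $\langle\bs a(0),\bs a(\theta)\rangle\le1-u$ for $r\le|\theta|\le\pi$, where $u=c_1(nr)^2$ and $c_1>0$ is absolute. For small $c$ we have $(nr)^4\le u<1$.

Let $\tau_1=0$. Since $\|\bs A\bs s\|\le\sum_js_j$, with equality for a single atom, the solution has $\hat{\bs y}=(1-\lambda)_+\bs y$. Hence $|S-1|=\min(\lambda,1)$, which settles the case $\lambda\ge u/4$.

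Otherwise let $\tau_1=r$. Comparison with $s_0=s_1=\frac12$ gives $\|\bs y-\hat{\bs y}\|^2+2\lambda S\le(nr)^4/4+2\lambda\le3u/4$. Optimality under scaling gives $\langle\bs y-\hat{\bs y},\hat{\bs y}\rangle=\lambda S$. Therefore
\begin{equation*}
(1-u)S\ge\langle\bs y,\hat{\bs y}\rangle=1-\|\bs y-\hat{\bs y}\|^2-\lambda S\ge1-3u/4,
\end{equation*}
and $S\ge1+u/4$. $\square$

\section{Numerical Example}\label{sec:num}
The eleven-sensor nested array in \cite{TYN} measures all lags up to $n=35$. In our notation $\theta$ is $\pi$ times the sine of the DOA, and the grid used there has $N=200$. The table compares the error $|e^{\ii nr}-1-\ii nr|$ of a single Taylor atom at the edge of a cell with the bound of Theorem \ref{thm:18}.

\begin{center}
\begin{tabular}{lccc}\hline
Grid size $N$ & $100$ & $200$ & $400$\\ \hline
Single Taylor atom & $0.58$ & $0.15$ & $0.038$\\
Upper bound on $\varepsilon(r)$ & $1.4\times10^{-3}$ & $5.3\times10^{-9}$ & $2.1\times10^{-14}$\\ \hline
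\end{tabular}
\end{center}

On the grid of \cite{TYN}, the Taylor remainder overstates the model error by more than seven orders of magnitude. These entries are evaluations of formulas, and they concern the model error only. The constants $\kappa_0$ and $C_q$ in the other theorems have not been optimized.

\section{Conclusion}\label{sec:con}
We showed that the convex cone behind (BJS) and CBP is accurate to order at least $18$, although each of its atoms is accurate only to second order. We found the exponential rate at which the order grows with the aperture, and the sharp threshold at which the model becomes exact. For separated positive targets, merging transfers high-order accuracy to the estimated amplitudes and locations. The exact order at $\delta=r$ and the extension to multidimensional grids remain open.

\appendices
\section{Proof of Theorem \ref{thm:sharp}(a)}
In this appendix and the next, all constants are absolute and $\kappa$ is assumed to be sufficiently large. Here we measure lengths in grid steps. Put
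\begin{equation*}
\rho=\frac{\delta}{2r},\qquad \omega_0=\frac{2\pi n}N<\pi,\qquad \sigma=2\pi-\omega_0,
\end{equation*}
so that $\rho\sigma=\kappa$ and $\kappa/(2\pi)\le\rho\le\kappa/\pi$. We also set
\begin{equation*}
\rho_1=(1-1/\kappa)\rho,\qquad J=\lfloor E/\kappa^2\rfloor,\qquad X=\rho J/\kappa,\qquad D=E/\kappa^4 .
\end{equation*}
We will build a bandlimited substitute for $1/\sinh(x/\rho_1)$. The first lemma supplies a nearly constant factor that cancels the nonreal poles.

\begin{lemma}\label{lem:H}
There is a function $H(z)=\sum_{l=0}^J\nu_l\cos(\xi_lz)$, with $\nu_l\in\real$ and $0\le\xi_l\le\sigma$, such that $H(0)=1$ and $H(\pm\ii\pi\rho_1k)=0$ for $1\le k\le J$. On the real line, $\frac12\le H\le2$ and $\rho|H'|\le C\kappa^{-3}$.
\end{lemma}
\noindent\tb{Proof:} Let $U=\cosh(\pi\rho_1\sigma)=\cosh(\pi(\kappa-1))\ge cE^2$, and let $\mathsf T_k$ denote the Chebyshev polynomials. Choose $1=u_0<\dots<u_J=U$ with $\mathsf T_J(1-2\frac{u_l-1}{U-1})=(-1)^l$, and let $\ell_l$ be the Lagrange polynomials of these points. Define $\xi_l\in[0,\sigma]$ and $\nu_l$ by
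\begin{equation*}
\cosh(\pi\rho_1\xi_l)=u_l,\qquad \nu_l=\frac1\pi\int_0^\pi\ell_l(\cos\phi)\,d\phi .
\end{equation*}
For $0\le k\le J$ we get $H(\pm\ii\pi\rho_1k)=\sum_l\nu_l\mathsf T_k(u_l)=\frac1\pi\int_0^\pi\cos(k\phi)\,d\phi$, which gives the stated values.

For $|u|\le1$ we have $(-1)^l\ell_l(u)\ge0$ and $\ell_0(u)\ge1$. Hence
\begin{equation*}
\sum_l|\ell_l(u)|=\mathsf T_J\Big(1+2\frac{1-u}{U-1}\Big)\le\cosh\Big(J\sqrt{\frac8{U-1}}\Big)\le1+C\kappa^{-4}.
\end{equation*}
It follows that $|\nu_0-1|+\sum_{l\ge1}|\nu_l|\le C\kappa^{-4}$. Since $\xi_0=0$, both bounds follow. $\square$

Now define
\begin{equation*}
G(z)=\frac{H(z)}{z\,\Omega(z)},\qquad \Omega(z)=\prod_{k=1}^J\Big(1+\frac{z^2}{\pi^2\rho_1^2k^2}\Big).
\end{equation*}
The function $G$ is odd and is positive on $(0,\infty)$. Its only pole is at $0$, with residue $1$.

\begin{lemma}\label{lem:G}
\tb{(Cone condition and tail)} For real $x\ne0$ the following hold.
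\begin{enumerate}
\item[(i)] $-\rho G'(x)\ge-|G(x)|$. If $|x|\le X$, then $-\rho G'(x)\ge(1+\frac1{2\kappa})|G(x)|$.
\item[(ii)] $G(x)\ge e^{-4D}$ for $0<x\le3D+1$.
\item[(iii)] For every $t\in\real$ and every integer $0\le m\le3D$,
\begin{equation*}
\sum_{x\in\mathbb Z-t,\ |x|>X}|G(x)|\frac{(13|x|)^m}{m!}\le e^{-\kappa D/5}.
\end{equation*}
\end{enumerate}
\end{lemma}
\noindent\tb{Proof:} For $x>0$,
\begin{equation*}
-\frac{G'(x)}{G(x)}=\frac1x+\sum_{k=1}^J\frac{2x}{x^2+\pi^2\rho_1^2k^2}-\frac{H'(x)}{H(x)}.
\end{equation*}
With Lemma \ref{lem:H}, this gives the first claim in (i). If the sum is extended to infinity, the first two terms become $\rho_1^{-1}\coth(x/\rho_1)\ge\rho_1^{-1}$, and the added terms total at most $2x/(\pi^2\rho_1^2J)$. For $x\le X$ we obtain $-\rho G'/G\ge1+\frac1\kappa-\frac1{4\kappa}-C\kappa^{-3}$. This proves (i), by symmetry.

Part (ii) follows from $H\ge\frac12$ and $\Omega(x)\le\frac{\sinh(x/\rho_1)}{x/\rho_1}\le e^{x/\rho_1}$.

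For (iii) let $b=\lfloor X/(\pi\rho_1)\rfloor$, so that $\kappa D/4\le b\le J$. Keeping $b$ factors of $\Omega$ gives
\begin{equation*}
\Omega(x)\ge(|x|/X)^{2b}(b^b/b!)^2\ge e^b(|x|/X)^{2b}.
\end{equation*}
Since $2b\ge m+2$, the sum in (iii) is at most $Ce^{-b}(13X)^m/m!$. As $X\le\kappa^2D$ and $D^m/m!\le e^D$, this is at most $Ce^{-\kappa D/4}(13\kappa^2)^{3D}e^D\le e^{-\kappa D/5}$. $\square$

\noindent\tb{Main Proof:} A target on the grid is represented exactly, so we may assume $\tau=2rt$ with $0<|t|\le\frac12$. Let $x_j=j-t$ for $j\in\mathbb Z$, and let $g(z)=e^{2\pi\ii mz/N}$ with $|m|\le n$. Integrate
\begin{equation*}
g(z)G(z)\frac{\sin^2\pi t}{\sin^2\pi(z+t)}
\end{equation*}
over large squares centered at $-t$ whose half-sides lie in $\mathbb Z+\frac12$. On these squares $|\sin\pi(z+t)|\ge ce^{\pi|\mr{Im}z|}$. Since $\omega_0+\sigma=2\pi$, the integrand is $O(|z|^{-2J-1})$ there, so the residues sum to zero. With $\alpha=\pi^{-2}\sin^2\pi t$, this reads
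\begin{equation}\label{eq:sampling}
g(0)=\sum_{j\in\mathbb Z}\big(s_jg(x_j)+\tilde p_jg'(x_j)\big),\qquad s_j=-\alpha G'(x_j),\quad \tilde p_j=-\alpha G(x_j).
\end{equation}
The coefficients are absolutely summable. By Lemma \ref{lem:G}(i), the required inequality $\rho s_j\ge|\tilde p_j|$ holds when $|x_j|\le X$. When $|x_j|>X$, it holds after we add $\beta_j=2\alpha|G(x_j)|/\rho$ to $s_j$.

We compensate for this addition at the nodes $x_1,\dots,x_d$, using one of two interpolation operators $Ig=\sum_{l=1}^dg(x_l)\ell_l$. In general we take $d=\lceil D\rceil$ and polynomial interpolation. If $n\le D$, we take instead $d=2n+1$ and trigonometric interpolation, with
\begin{equation*}
\ell_l(x)=\prod_{k\ne l}\frac{\sin(\pi(x-x_k)/N)}{\sin(\pi(l-k)/N)} .
\end{equation*}
In both cases $d\le3D$, $x_d\le X$, and
\begin{equation*}
|\ell_l(x)|\le\frac{(2e|x|)^{d-1}}{(l-1)!\,(d-l)!}\le\frac{(13|x|)^{d-1}}{(d-1)!}\qquad\text{for }|x|>X .
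\end{equation*}
In the trigonometric case this uses $\sin\pi v\ge\pi v(1-v)$ on $[0,1]$, together with $\prod_{k=1}^h(1-k/N)\ge h!/(h+1)^h\ge e^{-h}$ for $h<N$.

Subtract $\gamma_l=\sum_{|x_j|>X}\beta_j\ell_l(x_j)$ from $s_l$ for $1\le l\le d$. By Lemma \ref{lem:G},
\begin{equation*}
\rho|\gamma_l|\le2\alpha e^{-\kappa D/5}\le\frac{\alpha e^{-4D}}{2\kappa}\le\rho s_l-|\tilde p_l|,
\end{equation*}
so all modified coefficients satisfy the required inequality. The two modifications change the right side of \eqref{eq:sampling} by
\begin{equation*}
\sum_{|x_j|>X}\beta_j\,(g-Ig)(x_j).
\end{equation*}
In the trigonometric case $Ig=g$, and the change is zero. In the polynomial case, for $|x|>X$,
\begin{equation*}
|(g-Ig)(x)|\le\frac{(2\omega_0|x|)^d}{d!}\le\Big(\frac nN\Big)^d\frac{(13|x|)^d}{d!},
\end{equation*}
so by Lemma \ref{lem:G}(iii) the change has modulus at most $(n/N)^D$. Finally, set $p_j=2r\tilde p_j$, sum the coefficients over residue classes modulo $N$, and multiply the identity by $e^{\ii m\tau}$. This gives $\bs x\in\mathcal F_\delta$ with the stated error. $\square$

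\section{Proof of Theorem \ref{thm:sharp}(b)}
We construct an admissible polynomial that is negative at the midpoint of a cell. We return to angular units and write $x=\theta-r$, so that $e^{\ii Nx}=-1$ on the grid. Let $R$ be an even absolute constant, fixed in Lemma \ref{lem:W}. In this appendix,
\begin{equation*}
M=\lceil\kappa E\rceil,\quad J=RM,\quad \Delta=\Big\lfloor\frac n{\kappa^2J}\Big\rfloor,\quad \delta_1=\Big(1+\frac1\kappa\Big)\delta,\quad \delta_2=\Big(1+\frac2\kappa\Big)\delta .
\end{equation*}
The hypothesis $n\ge\kappa^4E$ gives $\Delta\ge1$. Since $\kappa n/N\le n\delta\le\kappa$, we have
\begin{equation}\label{eq:scales}
N\delta\le2\kappa,\qquad \frac n{2\kappa N}\le J\Delta\delta\le\frac1\kappa .
\end{equation}
Let $b_1<\dots<b_M$ be the $M$ smallest multiples of $\Delta$ that are at least $N-n$. Then $0\le N-b_l\le n$ and $\delta b_l\le\kappa+1$.

\begin{lemma}\label{lem:Y}
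There is a function $Y(x)=1-\sum_{l=1}^Mc_le^{-\ii b_lx}$ such that, for all real $x$,
\begin{equation*}
|Y(x)|+\delta|Y'(x)|\le Ce^{-c\kappa}\cosh(x/\delta_2).
\end{equation*}
\end{lemma}
\noindent\tb{Proof:} Let $\gamma=\pi\delta_2/4$ and $\Pi(\xi)=\prod_l\tanh\gamma(\xi+b_l)$. Define
\begin{equation*}
Y(x)=\frac{\Pi(0)}{2\pi\ii}\oint\frac{e^{\ii\xi x}}{\Pi(\xi)}\,\frac{2\gamma\,d\xi}{\sinh2\gamma\xi},
\end{equation*}
where the contour is the boundary of the strip $|\mr{Im}\,\xi|\le1/\delta_2$. The integrand decays exponentially along the strip. Its poles there are $0$ and the points $-b_l$, and all are simple, so $Y$ has the required form.

On the boundary, $|\Pi|=1$ and $|\sinh2\gamma\xi|=\cosh(2\gamma\,\mr{Re}\,\xi)$. Estimating the integral and its derivative gives $|Y|+\delta|Y'|\le C\,\Pi(0)\cosh(x/\delta_2)$. Finally, $\tanh v\le1-e^{-2v}$ for $v\ge0$, and $2\gamma b_l\le\frac\pi2\kappa+C$. Hence $\Pi(0)\le\exp(-cM/E)\le e^{-c\kappa}$. $\square$

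Next we dominate $Y$ by a trigonometric polynomial with a small logarithmic derivative. Let
\begin{equation*}
W(x)=\Psi(u(x)),\qquad \Psi(u)=\sum_{k=0}^J\frac{u^{2k}}{(2k)!},\qquad u(x)=\frac{2\sin(\Delta x/2)}{\Delta\delta_1}.
\end{equation*}
This is a polynomial of degree $J$ in $\cos\Delta x$, so $W\in\mathcal T_n$. Also $W\ge1=W(0)$.

\begin{lemma}\label{lem:W}
For a suitable $R$, we have $W-\delta|W'|\ge W/(\kappa+1)$ and $|Y|+\delta|Y'|\le\kappa^{-3}W$ on $\real$.
\end{lemma}
\noindent\tb{Proof:} The functions $\Psi\pm\Psi'$ are Taylor polynomials of even degree of $e^{\pm u}$, so they are positive. Thus $|W'|\le W/\delta_1$, which is the first claim. For the second, $W$ and $Y$ have period $2\pi/\Delta$, so we may assume $|x|\le\pi/\Delta$. Put $v=|x|/\delta_2$.

Suppose first that $v\le J$. Then $\Delta|x|\le2/\kappa$ by \eqref{eq:scales}, and so $|u(x)|\ge(1-\frac1{6\kappa^2})|x|/\delta_1\ge v$. From $k=J$ on, successive terms of the series for $\cosh v$ have ratio at most $\frac14$. Hence $W(x)\ge\Psi(v)\ge\frac12\cosh v$, and Lemma \ref{lem:Y} gives the claim.

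Suppose now that $v>J$. We have $|u(x)|\ge v/2$ and $J$ is even, so Stirling's formula gives
\begin{equation}\label{eq:Wlow}
W(x)\ge\frac{(v/2)^J}{J!}\ge\Big(\frac54\Big)^J\Big(\frac vJ\Big)^J .
\end{equation}
Let $g$ be either $1-Y$ or $\delta Y'$. Then $e^{\ii b_1x}g(x)$ is a polynomial of degree less than $M$ in $e^{-\ii\Delta x}$, and $|g(l\delta_2)|\le Ce^M$ for $0\le l<M$ by Lemma \ref{lem:Y}. Since $M\Delta\delta_2\le2/\kappa$, Lagrange interpolation at these $M$ points yields
\begin{equation*}
|g(x)|\le Ce^M\sum_{l=0}^{M-1}\prod_{k\ne l}\frac{|\sin(\Delta(x-k\delta_2)/2)|}{|\sin(\Delta(l-k)\delta_2/2)|}\le Ce^M\frac{(2\pi v)^{M-1}}{(M-1)!}\le\Big(\frac{C_1v}M\Big)^M,
\end{equation*}
where $C_1\ge1$ does not depend on $R$. Fix an even $R$ with $(5/4)^R\ge2C_1R$. The last bound equals $(C_1R)^M(v/J)^M$, so \eqref{eq:Wlow} shows that both $|g(x)|$ and $1$ are at most $2^{-M}W(x)$. Therefore $|Y|+\delta|Y'|\le3\cdot2^{-M}W\le\kappa^{-3}W$. $\square$

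\noindent\tb{Main Proof:} Define
\begin{equation*}
T=\tfrac12W-(1+\cos Nx)+\mr{Re}\big(e^{\ii Nx}Y\big)=\tfrac12W-1-\mr{Re}\sum_{l=1}^Mc_le^{\ii(N-b_l)x}.
\end{equation*}
The second expression shows that $T\in\mathcal T_n$. The function $1+\cos Nx$ has a double zero at every grid point. By Lemma \ref{lem:W} and \eqref{eq:scales}, on the grid we have
\begin{equation*}
T-\delta|T'|\ge\frac W{2(\kappa+1)}-(1+N\delta)|Y|-\delta|Y'|\ge\Big(\frac1{2(\kappa+1)}-\frac{1+2\kappa}{\kappa^3}\Big)W\ge0 .
\end{equation*}
So $T$ is $\delta$-admissible. At $x=0$ its value is $-\frac32+\mr{Re}\,Y(0)\le-1$.

It remains to bound the coefficients. At most $4J+1$ of them are nonzero, and $|T|\le4W$. Using $\sum_{k\le h}v^k/k!\le(ev/h)^h$ for $v\ge h$, and then \eqref{eq:scales}, we get
\begin{equation*}
\max W\le\Psi\Big(\frac2{\Delta\delta}\Big)\le\Big(\frac e{J\Delta\delta}\Big)^{2J}\le\Big(\frac{2e\kappa N}n\Big)^{2J}.
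\end{equation*}
Since $N/n>2$, it follows that $\|\hat T\|_1\le(N/n)^{CJ\log\kappa}\le(N/n)^{\kappa^4E}$. Lemma \ref{lem:dual} completes the proof. $\square$

\section{Proof of Theorem \ref{thm:rec}}
In this appendix constants depend only on $q$. Let $\Lambda=\{\tau_k+2\pi l\}$, and suppose that its points are at least $\Gamma/n$ apart, where $\Gamma>10$ is sufficiently large. In particular $K\le n$. Put
\begin{equation*}
d(\theta)=\min\{1,n\,\mr{dist}(\theta,\Lambda)\},\qquad \mu(g)=\sum_kf_kg(\tau_k),\qquad [T]^2=\frac{2n+1}{2\pi}\int_0^{2\pi}T^2 .
\end{equation*}
By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
|(L_{\bs x}-\mu)(T)|\le[T]\,\|\bs\Phi\bs x-\bs y_0\|\qquad\text{for }T\in\mathcal T_n .
\end{equation}

\begin{lemma}\label{lem:cert}
\tb{(Flat certificates)}
\begin{enumerate}
\item[(i)] Given real numbers $|v_{k,l}|\le1$, where $1\le k\le K$ and $0\le l<q$, there is a real trigonometric polynomial $T$ of degree at most $n/q$ with $T^{(l)}(\tau_k)=n^lv_{k,l}$, $\sup|T|\le C$ and $[T]\le C\sqrt K$.
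\item[(ii)] There is $Q\in\mathcal T_n$ with $cd^q\le Q\le Cd^q$ and $[1-Q]\le C\sqrt K$.
\end{enumerate}
\end{lemma}
\noindent\tb{Proof:} Let $\psi$ be the Fourier transform of a smooth even probability density supported in $[-1/q,1/q]$. It is a real Schwartz function, and $1-\psi(x)$ is comparable to $\min(1,x^2)$. Multiplying $\psi$ by suitable polynomials, we obtain functions $\psi_l$, $0\le l<q$, with $\psi_l(x)=x^l/l!+O(x^q)$ at the origin. Consider
\begin{equation*}
T(\theta)=\sum_{k,l}\alpha_{k,l}\sum_{h\in\mathbb Z}\psi_l\big(n(\theta-\tau_k-2\pi h)\big).
\end{equation*}
By Poisson summation, $T$ has degree at most $n/q$. By separation and rapid decay, the map $(\alpha_{k,l})\mapsto(n^{-l}T^{(l)}(\tau_k))$ differs from the identity by $O(1/\Gamma)$ in the $\ell_\infty$ operator norm. Hence the interpolation problem has a solution with $|\alpha_{k,l}|\le2$. It satisfies $\sup|T|\le C$ and $\int_0^{2\pi}|T|\le CK/n$, which proves (i).

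For (ii), let $Q_0(\theta)=1-\sum_{\tau\in\Lambda}\psi(n(\theta-\tau))$. If $\tau$ is a point of $\Lambda$ nearest to $\theta$, the sum over the other points is $O(1/\Gamma)$, and so are its first two derivatives with respect to $n\theta$. By (i), we can subtract a polynomial of size $O(1/\Gamma)$ from $Q_0$ to obtain $Q_1$ with $Q_1=Q_1'=0$ on $\Lambda$. Bernstein's inequality and Taylor's formula then give
\begin{equation*}
Q_1(\theta)=1-\psi(n(\theta-\tau))+O(d(\theta)^2/\Gamma).
\end{equation*}
Thus $cd^2\le Q_1\le Cd^2$, and $[1-Q_1]\le C\sqrt K$ as in (i). Take $Q=Q_1^{q/2}$, and note that $|1-Q|\le C|1-Q_1|$. $\square$

For $\bs x\in\mathcal F_\delta$ we write
\begin{equation*}
S=\sum_js_j,\qquad e=\|\bs\Phi\bs x-\bs y_0\|,\qquad \zeta=(n\delta)^q\le1,\qquad Z=(S-F)_++\sqrt Ke+\zeta F .
\end{equation*}

\begin{lemma}\label{lem:loc}
\tb{(Localization)} Every $\bs x\in\mathcal F_\delta$ satisfies
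\begin{equation*}
F-S\le C(\sqrt Ke+\zeta F),\qquad |\langle\bs w,\bs\Phi\bs x-\bs y_0\rangle|\le C\|\bs w\|_*Z,\qquad \mathcal E\le CZ,
\end{equation*}
where $\mathcal E$ is computed from $\bs x$.
\end{lemma}
\noindent\tb{Proof:} Let $V=\sum_js_jd(\theta_j)^q$. Call $g$ flat if $|g|\le Cd^q$ and $|g'|\le Cnd^{q-1}$. By Bernstein's inequality and Taylor's formula, an element of $\mathcal T_n$ that is bounded by $C$ and vanishes to order $q$ on $\Lambda$ is flat. In particular, $Q$ is flat.

For any $\beta>0$, Young's inequality gives $n\delta\,d^{q-1}\le\beta d^q+C(\beta)\zeta$. Since $|p_j|\le\delta s_j$, we obtain
\begin{equation*}
L_{\bs x}(Q)\ge cV-C\zeta S,\qquad |L_{\bs x}(g)|\le C(V+\zeta S)\quad\text{for flat }g .
\end{equation*}
On the other hand $\mu(Q)=0$, so $L_{\bs x}(Q)=S-F-(L_{\bs x}-\mu)(1-Q)$. By \eqref{eq:CS},
\begin{equation*}
0\le cV\le S-F+C(\sqrt Ke+\zeta S).
\end{equation*}
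This proves the first claim, which is trivial unless $S<F$. As $\zeta S\le Z$, it also gives $V\le CZ$. Consequently, if $g-T$ is flat for some $T\in\mathcal T_n$ with $[T]\le C\sqrt K$, then
\begin{equation}\label{eq:test}
|(L_{\bs x}-\mu)(g)|\le|(L_{\bs x}-\mu)(T)|+|L_{\bs x}(g-T)|\le CZ .
\end{equation}

For the second claim we may assume $\|\bs w\|_*>0$. Take $g=\langle\bs w,\bs a(\cdot)\rangle/\|\bs w\|_*$. Bernstein's inequality gives $|g^{(l)}|\le n^l$, so Lemma \ref{lem:cert}(i) provides the required $T$.

For the third claim, take $g(\theta)=u_k+v_kn(\theta-\tau_k)$ and $g'=v_kn$ on $\mathcal W_k$, with signs $u_k,v_k\in\{\pm1\}$. Set $g=g'=0$ outside the windows, where $d=1$. Lemma \ref{lem:cert}(i) again provides $T$. For suitable signs, the left side of \eqref{eq:test} is the first sum in $\mathcal E$. The second sum is at most $V$. $\square$

\noindent\tb{Main Proof:} Write $\varepsilon=\varepsilon(\delta)$. Adding the best representations of the $K$ targets, we obtain $\bs x^\circ\in\mathcal F_\delta$ with $\|\bs\Phi\bs x^\circ-\bs y_0\|_\infty\le\varepsilon F$. We mark its quantities by $\circ$, and leave those of $\hat{\bs x}$ unmarked. Then
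\begin{equation*}
e^\circ\le\varepsilon F,\qquad S^\circ\le(1+\varepsilon)F,\qquad P(\bs x^\circ)\le(1+\varepsilon+2\chi\delta^2)F\le4F .
\end{equation*}

(a) Comparing the objective of \eqref{eq:prog} at $\hat{\bs x}$ and $\bs x^\circ$ gives $e\le2\|\bs w\|+\varepsilon F+\sqrt{8\lambda F}$. The number $S-F$ is an entry of $\bs\Phi\hat{\bs x}-\bs y_0$, so $|S-F|\le\sqrt{2n+1}\,e$. Thus $Z\le C\sqrt n\,e+\zeta F$, and Lemma \ref{lem:loc} gives the claim.

(b) The assumption on $\lambda$ gives $e^\circ\le\lambda$, $\zeta F\le\lambda$, $Z^\circ\le3\sqrt K\lambda$ and $P(\bs x^\circ)\le F+2\lambda$. We expand the same comparison around $\bs y_0$, and use $P(\hat{\bs x})\ge S$ and the noise bound of Lemma \ref{lem:loc}. For $C_q$ large enough,
\begin{equation*}
\tfrac12e^2+\lambda(S-F)\le C\|\bs w\|_*(Z+Z^\circ)+\tfrac52\lambda^2\le\tfrac\lambda2(Z+Z^\circ)+\tfrac52\lambda^2 .
\end{equation*}
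By the first claim of Lemma \ref{lem:loc}, $S-F\ge(S-F)_+-C(\sqrt Ke+\lambda)$. Hence
\begin{equation*}
e^2+\lambda(S-F)_+\le C\sqrt K\lambda(e+\lambda).
\end{equation*}
It follows that $e\le C\sqrt K\lambda$ and $(S-F)_+\le CK\lambda$. Therefore $\mathcal E\le CZ\le CK\lambda$. $\square$

\end{document}
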